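# No Spurious Cumulant Maxima in Noiseless, Alias-Free, Band-Limited Circular Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deconvolution by maximization of a normalized cumulant is a rank-1 approximation problem for a symmetric tensor. It has no spurious solutions when the channel can be inverted, and may have them otherwise. We ask what happens when inversion fails only because the high frequencies are missing. The setting is noiseless circular convolution of length $R$, a passband $|j|\le N$ without nulls, and a cumulant of even order $n\ge4$ with $nN<R$. For one source, we prove that every local maximum is global, and that the maximizer is unique up to scale and delay. The stationary points with only real zeros, which are exponentially many, are classified together with their Morse indices. It follows that the super-exponential algorithm extracts one source optimally from almost every initialization. This also holds for several sources with nonzero cumulants of arbitrary signs, mixed with full column rank in the passband. Stationary Gaussian noise can create spurious maxima. For one source of nonzero kurtosis, the dominant eigenmatrix of the unfolded cumulant tensor supplies a normalization that removes them.

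## 1. Introduction

Minimum-entropy methods choose a deconvolution filter by maximizing a normalized cumulant of its output [20]. Kofidis and Regalia [12] identified this task with the rank-1 approximation of a symmetric tensor, and the Super-Exponential Algorithm (SEA) of [19] with the symmetric tensor power method. Their analysis separates two situations. In the sufficient-order case, every combined response of channel and equalizer is attainable, and every local maximum recovers a source. In the undermodeled case, the attainable responses form a proper subspace. Only local optimality is then guaranteed, and the convergence proof needs source cumulants of one sign. Spurious solutions do occur for short equalizers [7], and avoiding them is the purpose of the initialization proposed in [12].

The simplest cause of undermodeling is band limitation, since no filter restores a frequency that the channel has removed. *Does the loss of those frequencies, by itself, create spurious local maxima?* We show that it does not, for noiseless circular convolution with a null-free lowpass band that is narrow enough for the cumulant to be free of aliasing. For the kurtosis, the band may occupy up to about half of the spectrum.

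The available results do not reach this case. Undermodeled stationary points are characterized in [16]. Conditions for a local optimum to lie near a Wiener equalizer, or to attract a good initial guess, are given in [21, 18], but they do not exclude other optima. Global results for non-orthogonal tensors require incoherent components [17, 15], or random components and a restriction to high function values [10]. Our tensor is a sum of powers of shifted Dirichlet kernels, and neighbouring components have correlation above $1/2$.

The criterion turns out to be a ratio of $L^n$ and $L^2$ norms of a trigonometric polynomial, so its maximum is a sharp Nikolskii constant. The global maximizer for $n=4$ on the real line was studied in [9]. Recent uniqueness results [5, 11] concern the case $n=\infty$, which reduces to a convex problem. We know of no earlier description of the local maxima for finite $n$.

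Several ingredients of the proof are classical. That extreme eigenvectors of Toeplitz matrices have their zeros on the unit circle goes back to Carathéodory; see [14]. Extremal values were used as coordinates for polynomials by Davis [6], and in a similar way in [3]. The convexity step in Lemma 1 is the pointwise inequality of Córdoba and Córdoba [4]. Deducing uniqueness from nondegeneracy is familiar in the theory of ground states [8]. What joins them here is that the Hessian at a real-rooted stationary point is diagonal in Davis's coordinates, with signs that can be read off the graph of the response.

Section 2 sets up the model. Section 3 analyzes the stationary points and contains the main results. Section 4 deduces the global convergence of the SEA. Section 5 treats noise and the initialization of [12], and Section 6 lists what remains open.

**Notation.** Throughout, $n=2p\ge4$ is an even integer. The symbol $\int$ denotes the mean over $x\in[0,2\pi]$, and $\|s\|^2=\int s^2$. Real points are counted modulo $2\pi$. A *delay* is a map $s(x)\mapsto s(x-\tau)$ with $\tau$ real.

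## 2. Band-Limited Deconvolution: A Rank-1 Approximation Problem

### 2.1. The Attainable Responses

**Definition 1 (Band-limited responses).** For an integer $L\ge2$, let $\mathcal P_L$ be the $(L+1)$-dimensional space of real functions
$$s(x)=\sum_j v_je^{ijx},\qquad j=-\tfrac L2,\,-\tfrac L2+1,\dots,\tfrac L2,\qquad v_{-j}=\bar v_j .$$
The orthogonal projector onto $\mathcal P_L$ is denoted by $\Pi$.

Odd values of $L$ are included for the sake of Corollary 1. Each $s\in\mathcal P_L$ can be written as $e^{-iLx/2}S(e^{ix})$, where $S$ is a polynomial of degree at most $L$. A nonzero $s$ therefore has at most $L$ real zeros, counted with multiplicity.

Consider $K$ independent i.i.d. real sources, with unit variances and nonzero $n$th-order cumulants $\kappa_1,\dots,\kappa_K$. They pass through a noiseless circular convolution of length $R$. Its frequency response matrix has full column rank for $|j|\le N$, where $N\ge1$, and vanishes at the other frequencies. The equalizer is an arbitrary circular filter with one output. We assume the alias-free condition
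$$nN<R. \tag{1}$$

The combined response from source $r$ to the output is a sequence $s_r(2\pi t/R)$, and $s_1,\dots,s_K$ range freely over $\mathcal P_{2N}$. By (1), the average over $t$ of a product of at most $n$ such sequences equals the corresponding integral. The normalized output cumulant is thus $R^{1-p}$ times
$$\mathcal J(s_1,\dots,s_K)=\frac{\sum_r\kappa_r\int s_r^n}{\big(\sum_r\int s_r^2\big)^p}.$$
The SEA of [12, Algorithm 4] takes the following form. We omit its sign factor, which only affects the overall sign of the iterates.

> **Algorithm 1: Band-Limited SEA**
>
> Initialization: $(s_1(0),\dots,s_K(0))$ = a unit-norm element of $\mathcal P_{2N}^K$
>
> Iteration: for $m=1,2,\dots$
> $$\tilde s_r=\kappa_r\,\Pi\big(s_r(m-1)^{n-1}\big),\qquad s_r(m)=\tilde s_r\Big/\Big(\sum_q\|\tilde s_q\|^2\Big)^{1/2}$$

For one source, maximizing $|\mathcal J|$ amounts to maximizing
$$J(s)=\frac{\int s^n}{(\int s^2)^p},\qquad s\in\mathcal P_L\setminus\{0\}.$$

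### 2.2. Optimality Conditions

Call $s\ne0$ *normalized* if $\int s^n=\int s^2$. This can always be arranged by scaling. A normalized $s$ is stationary for $J$ if and only if
$$\int(s^{n-1}-s)\,h=0\qquad\text{for all }h\in\mathcal P_L. \tag{2}$$
The normalized stationary points are therefore exactly the nonzero critical points of
$$G(s)=\int\Psi(s),\qquad \Psi(y)=\frac{y^n}{n}-\frac{y^2}{2}.$$
Put $Y=p^{1/(n-2)}>1$. The even function $\Psi$ decreases on $[0,1]$, increases on $[1,\infty)$, and vanishes at $0$ and at $Y$.

The Hessian of $G$ is
$$B(g,h)=\int\big((n-1)s^{n-2}-1\big)gh .$$
At a solution of (2), every $h\in\mathcal P_L$ satisfies
$$B(s,h)=(n-2)\int sh,\qquad B(s',h)=0. \tag{3}$$
The second identity follows by applying (2) to $h'$ and integrating by parts. For $h\perp s$, the second derivative of $\log J$ in the direction $h$ is $nB(h,h)/\|s\|^2$.

**Definition 2 (Index and stability).** The *index* of a stationary point is the number of positive eigenvalues of the Hessian of $J$. The point is *stable* if its index is zero.

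By (3), the index is one less than the number of positive eigenvalues of $B$. Every local maximum is stable.

## 3. The Stationary Points: Zeros, Lobes, and Stability

### 3.1. A Condition at Each Extremum

If $g\in\mathcal P_L$ vanishes at a real point $c$, then
$$g(x)\cot\frac{x-c}{2}\in\mathcal P_L, \tag{4}$$
because $\cot\frac{x-c}2=i(e^{ix}+e^{ic})/(e^{ix}-e^{ic})$.

For a real trigonometric polynomial $F=\sum_j\hat F_je^{ijx}$ with $F'(c)=0$, define
$$\Lambda_cF=\int\frac{F(c)-F(x)}{2\sin^2\frac{x-c}{2}}=-\int F'(x)\cot\frac{x-c}{2}=\sum_j|j|\,\hat F_je^{ijc}. \tag{5}$$
The second form comes from integration by parts, and the third from $\int\sin^2(jx/2)/\sin^2(x/2)=|j|$. If $F$ is not constant, the first form shows that $\Lambda_cF$ is positive at a global maximum of $F$ and negative at a global minimum.

**Lemma 1.** *Let $s$ be a nonconstant normalized stationary point. Then $|s|<Y$ everywhere, and the real zeros of $s$ are simple. Moreover, at every real $c$ with $s'(c)=0$,*
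$$\big(s(c)^{n-2}-1\big)\,\Lambda_c(s^2)>0. \tag{6}$$

**Proof:** By (4), we may take $h=s'\cot\frac{x-c}2$ in (2). This gives
$$\Lambda_c\Psi(s)=0,\qquad\text{that is,}\qquad \Lambda_c(s^n)=p\,\Lambda_c(s^2). \tag{7}$$
Hence the nonconstant function $\Psi(s)$ cannot attain its global maximum at a zero of $s'$. If $\max|s|\ge Y$, it would do so at a point where $|s|$ is largest. Thus $|s|<Y$, and $\Psi(s)\le0$. Every real zero of $s$ is then a global maximum of $\Psi(s)$, so $s'$ does not vanish there.

Finally, the strict convexity of $t\mapsto t^p$ on $[0,\infty)$ gives
$$s(c)^n-s(x)^n\le p\,s(c)^{n-2}\big(s(c)^2-s(x)^2\big),$$
with strict inequality for almost all $x$. Therefore $\Lambda_c(s^n)<p\,s(c)^{n-2}\Lambda_c(s^2)$. Together with (7), this is (6). ∎

### 3.2. Stable Points Have Only Real Zeros

**Definition 3 (Oscillating response).** A response $s\in\mathcal P_L$ is *oscillating* if it has $L$ distinct real zeros. The $L$ arcs between consecutive zeros are its *lobes*. The *height* of a lobe is the maximum of $|s|$ on it. For normalized $s$, a lobe is *tall* if its height exceeds $1$.

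**Lemma 2.** *Every stable stationary point is oscillating.*

**Proof:** Let $s$ be normalized and stable. Splitting $h$ along $s$ and $s^\perp$ and using (3), we obtain
$$B(h,h)\le(n-2)\frac{(\int sh)^2}{\int s^2},\qquad h\in\mathcal P_L. \tag{8}$$
Suppose that the polynomial $S$ does not have $L$ roots, counted with multiplicity, on the unit circle. It then has a root $w$ off the circle. Indeed, if $\deg S<L$, the symmetry of the coefficients makes $w=0$ a root. The function
$$\beta(x)=\frac{1-\bar we^{ix}}{e^{ix}-w}$$
has modulus one and is not constant. Since $S(w)=0$, we have $\beta s=h_1+ih_2$ with $h_1,h_2\in\mathcal P_L$. Also $h_1^2+h_2^2=s^2$, so (3) and (8) give
$$(n-2)\int s^2=B(h_1,h_1)+B(h_2,h_2)\le(n-2)\frac{\big|\int\beta s^2\big|^2}{\int s^2}<(n-2)\int s^2 .$$
This contradiction shows that $s$ has $L$ real zeros counted with multiplicity. They are simple by Lemma 1. ∎

### 3.3. Diagonalization of the Hessian

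Let $s$ be oscillating. By Rolle's theorem, $s'$ has a zero $c_k$ in the $k$th lobe. As $s'$ has at most $L$ zeros, these are all of them, and they are simple. In particular, $s(c_k)s''(c_k)<0$. Define
$$h_k(x)=s'(x)\cot\frac{x-c_k}{2}\in\mathcal P_L,\qquad k=1,\dots,L.$$
Then $h_k(c_k)=2s''(c_k)$, and $h_k(c_l)=0$ for $l\ne k$. Hence $h_1,\dots,h_L,s'$ is a basis of $\mathcal P_L$, and every $h\in\mathcal P_L$ has the expansion
$$h=\sum_k\frac{h(c_k)}{2s''(c_k)}\,h_k+\alpha s' \tag{9}$$
for some scalar $\alpha$.

**Lemma 3.** *Let $s$ be an oscillating normalized stationary point. No lobe has height $1$, and $B(h_k,h_l)=0$ for $k\ne l$. Furthermore, $B(h_k,h_k)$ is positive if the $k$th lobe is tall, and negative otherwise.*

**Proof:** The first claim follows from (6). For $k\ne l$, the function $g=h_l\cot\frac{x-c_k}2$ belongs to $\mathcal P_L$ by (4), and $h_kh_l=s'g$. Since $B$ depends only on the product of its arguments, (3) gives $B(h_k,h_l)=B(s',g)=0$.

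Now expand $s$ by (9) and pair it with $h_k$. By (3) and (5),
$$\frac{s(c_k)}{2s''(c_k)}\,B(h_k,h_k)=B(s,h_k)=(n-2)\int sh_k=-\frac{n-2}{2}\,\Lambda_{c_k}(s^2).$$
The factor on the left is negative. So $B(h_k,h_k)$ has the sign of $\Lambda_{c_k}(s^2)$, which by (6) is the sign of $|s(c_k)|-1$. ∎

### 3.4. Classification

To remove the freedom of delay and sign, let $\mathcal O$ be the set of responses
$$s(x)=a\prod_{k=0}^{L-1}\sin\frac{x-x_k}{2},\qquad a>0,\quad 0=x_0<x_1<\dots<x_{L-1}<x_L=2\pi .$$
This is a connected open subset of the hyperplane $\{s\in\mathcal P_L:s(0)=0\}$. Given an oscillating response and one of its zeros, moving that zero to the origin and adjusting the sign yields a unique element of $\mathcal O$. Let $y_k=|s(c_k)|$ be the height of the lobe $[x_{k-1},x_k]$. The next lemma is the trigonometric form of Davis's theorem [6].

**Lemma 4.** *The map $s\mapsto y=(y_1,\dots,y_L)$ is a diffeomorphism from $\mathcal O$ onto $(0,\infty)^L$.*

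**Proof:** The points $c_k$ depend smoothly on $s$. The derivative of $y_k$ in the direction $h$ is $h(c_k)\operatorname{sign}s(c_k)$. If this vanishes for all $k$ and $h(0)=0$, then $h$ has $L+1$ zeros, so $h=0$. The map is thus a local diffeomorphism.

It is also proper. The maximum modulus of the product of sines lies between $2^{-L}$, the modulus of its top Fourier coefficient, and $1$. So $a$ stays in a compact subset of $(0,\infty)$ when $y$ stays in a compact set. The derivative $s'$ is then uniformly bounded, and the gaps $x_k-x_{k-1}\ge y_k/\max|s'|$ are bounded away from zero.

A proper local diffeomorphism between connected manifolds is a covering map. Since $(0,\infty)^L$ is simply connected, this covering is a diffeomorphism. ∎

**Theorem 1 (Classification of the oscillating stationary points).** *Let $L\ge2$, and let $n\ge4$ be even. Up to a nonzero real factor and a delay, the oscillating stationary points of $J$ on $\mathcal P_L$ correspond bijectively to the nonempty subsets $A\subset\{1,\dots,L\}$ modulo cyclic rotation. Here $A$ is the set of tall lobes. The point corresponding to $A$ has index $|A|-1$, and the null space of its Hessian is spanned by $s$ and $s'$.*

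**Proof:** By Lemma 3, $B$ has $|A|$ positive eigenvalues, and its null space is spanned by $s'$. This proves the last sentence. It also shows that $A$ is nonempty, since $B(s,s)>0$. Moving a different zero to the origin rotates $A$. It therefore suffices to fix a nonempty $A$ and show that $\mathcal O$ contains exactly one solution of (2) with this set of tall lobes.

Use the heights as coordinates on $\mathcal O$, and write $g(y)=G(s)$. By (9),
$$\frac{\partial s}{\partial y_k}=-\frac{h_k}{2|s''(c_k)|}+\alpha_ks' \tag{10}$$
for some scalars $\alpha_k$. Since $\int\Psi'(s)s'=0$ for every $s$, equations (5) and (10) give
$$\frac{\partial g}{\partial y_k}=\frac{\Lambda_{c_k}\Psi(s)}{2|s''(c_k)|}. \tag{11}$$
For the same reason, $\nabla g(y)=0$ if and only if $s$ satisfies (2).

For $0<\varepsilon<1$, consider the box
$$D_\varepsilon=\{y:\ 1\le y_k\le Y\ \text{ for }k\in A,\quad \varepsilon\le y_k\le1\ \text{ for }k\notin A\}.$$
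On this box, $1\le\max|s|\le Y$ and $\Psi(s)\le0$. We determine the sign of (11) on each face.

1. If $y_k=1$, then $\Psi(s)$ has a global minimum at $c_k$. Hence $\partial g/\partial y_k<0$.
2. If $y_k=Y$, then $\Psi(s)$ has a global maximum at $c_k$. Hence $\partial g/\partial y_k>0$.
3. If $y_k=\varepsilon$ and $\varepsilon$ is small enough, then $\partial g/\partial y_k>0$. Otherwise, let $\varepsilon\to0$ along a sequence of counterexamples, and extract a limit $(s,c)$ of the responses and the points $c_k$. It satisfies $s(c)=s'(c)=0$ and $1\le\max|s|\le Y$. The last form in (5) is continuous, so $\Lambda_c\Psi(s)\le0$. But $\Psi(s)$ is nonconstant and has a global maximum at $c$, which is a contradiction.

Let $y^0$ be the centre of the box. Let $V$ be the vector field with components $y_k-y_k^0$ for $k\in A$ and $y_k^0-y_k$ for $k\notin A$. On both faces normal to the $k$th axis, the $k$th components of $\nabla g$ and $V$ have the same strict sign. The linear homotopy between the two fields thus has no zero on the boundary. Consequently, the Brouwer degree of $\nabla g$ on $D_\varepsilon$ is $(-1)^{L-|A|}$.

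At a zero of $\nabla g$ in the box, the Hessian of $g$ is the matrix of $B$ on the vectors (10). By Lemma 3, it is diagonal, with $|A|$ positive and $L-|A|$ negative entries. Every zero is therefore nondegenerate and contributes $(-1)^{L-|A|}$ to the degree. So there is exactly one zero.

By Lemma 1, every solution of (2) in $\mathcal O$ with tall set $A$ lies in $D_\varepsilon$ for all small $\varepsilon$. This completes the proof. ∎

There are thus at least $(2^L-1)/L$ inequivalent stationary points. Tall lobes play the part that nonzero taps play in the sufficient-order case, where a stationary response with $k$ nonzero taps has index $k-1$.

**Theorem 2 (Absence of spurious maxima).** *Let $L\ge2$, and let $n\ge4$ be even. There is a unit-norm response $s_\star\in\mathcal P_L$ whose delayed nonzero multiples are exactly the global maximizers of $J$. Every other stationary point has positive index. In particular, every local maximum is global. The response $s_\star$ can be chosen with all coefficients $v_j$ positive.*

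**Proof:** By Lemma 2 and Theorem 1, a stationary point is stable if and only if it is oscillating with exactly one tall lobe. All singletons are rotations of one another, so the stable points form a single class. A global maximizer exists and is stable, so this class consists of the global maximizers.

We have $\int s^n=\sum_{j_1+\dots+j_n=0}v_{j_1}\cdots v_{j_n}$. Replacing each $v_j$ by $|v_j|$ cannot decrease $J$; this is the Hardy–Littlewood majorant property. So we may take $v_j\ge0$.

The support of $v$ contains $\pm L/2$, because $s_\star$ is oscillating. By (2), if $a,b,c$ are in the support and $|a+b-c|\le L/2$, then $a+b-c$ is in the support. Hence the support is an arithmetic progression from $-L/2$ to $L/2$, whose step $d$ is its smallest gap. Then $|s_\star|$ has period $2\pi/d$. Since only one lobe is tall, $d=1$. ∎

Thus every local maximum removes the phase distortion of the channel exactly, up to a sign and a possibly fractional delay.

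**Corollary 1 (Complex responses).** *Let $L\ge2$, and let $n\ge4$ be even. Over complex polynomials $S\ne0$ of degree at most $L$, every local maximum of $\int|S(e^{ix})|^n/(\int|S(e^{ix})|^2)^p$ is global. The maximizer is unique up to a complex factor and a rotation of the variable.*

**Proof:** Let $s=e^{-iLx/2}S(e^{ix})$ be a local maximizer, scaled so that $\int|s|^n=\int|s|^2$. Stationarity says that $s$ is an eigenvector, with eigenvalue $1$, of the Hermitian operator $h\mapsto\Pi(|s|^{n-2}h)$ on the complexification of $\mathcal P_L$. For $h\perp s$, adding the second-order conditions in the directions $h$ and $ih$ gives
$$n\int|s|^{n-2}|h|^2\le2\int|h|^2 .$$
The eigenvalue $1$ is therefore simple. The operator commutes with complex conjugation, so $s$ is a complex multiple of a real response. Theorem 2 now applies. ∎

## 4. The Super-Exponential Algorithm

We return to $K$ sources. The model is undermodeled and the cumulants may have mixed signs, which is the combination for which convergence is left open in [12]. Call a response *optimal for source $r$* if $s_r$ is a delayed nonzero multiple of $s_\star$ and all other components vanish.

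**Theorem 3 (Global convergence of the SEA).** *In the noiseless model of Section 2.1, under condition (1) and for nonzero cumulants of arbitrary signs:*

1. *The local maxima of $|\mathcal J|$ are exactly the responses that are optimal for some source.*
2. *From almost every initialization, Algorithm 1 converges, up to sign, to such a response.*

**Proof:** Since $\mathcal J$ does not vanish on any open set, it is nonzero at a local maximum of $|\mathcal J|$. After changing all signs if necessary, assume that $\mathcal J>0$ there. Stationarity reads $\kappa_r\Pi(s_r^{n-1})=\lambda s_r$ for all $r$, with $\lambda>0$. The second-order condition says that the form
$$\sum_r\int\big((n-1)\kappa_rs_r^{n-2}-\lambda\big)h_r^2$$
has at most one positive eigenvalue. Each nonzero component supplies a positive direction $h_r=s_r$ in its own block. So only one component is nonzero, and Theorem 2 applies to it.

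Conversely, consider unit-norm responses near one that is optimal for source $r$. Let $\eta$ be the total squared norm of the other components. For a constant $C$,
$$|\mathcal J|\le|\kappa_r|J(s_\star)(1-\eta)^p+C\eta^p .$$
For small $\eta$ this is at most $|\kappa_r|J(s_\star)$. This proves part 1.

For part 2, consider first the map $\Phi(u)=\Pi(u^{n-1})/\|\Pi(u^{n-1})\|$ on the unit sphere of $\mathcal P_{2N}$. The function $f(u)=\int u^n$ is convex, and $\Phi(u)$ is the direction of its gradient. The gradient inequality used in [12] gives
$$J(\Phi(u))-J(u)\ \ge\ \tfrac12\|\nabla f(u)\|\,\|\Phi(u)-u\|^2\ \ge\ \tfrac12\|\nabla J(u)\|\,\|\Phi(u)-u\|. \tag{12}$$
The second step holds because $\nabla J(u)$ is the component of $\nabla f(u)$ orthogonal to $u$.

Every orbit $u(m)$ converges, by the argument of [1]. To recall it, put $\delta_m=\lim_lJ(u(l))-J(u(m))$. If some $\delta_m$ vanishes, the orbit is eventually constant by (12). Otherwise, the Łojasiewicz gradient inequality and compactness give $\|\nabla J(u(m))\|\ge\gamma\delta_m^\theta$ for large $m$, with $\gamma>0$ and $0<\theta<1$. Then (12) yields the summable bound
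$$\|u(m+1)-u(m)\|\le\frac{2}{\gamma(1-\theta)}\big(\delta_m^{1-\theta}-\delta_{m+1}^{1-\theta}\big).$$
The limit is a fixed point of $\Phi$, and hence a stationary point of $J$.

We next use the following theorem from [13]. If a $C^1$ self-map of a manifold has a nonsingular differential everywhere, then the set of points whose orbits converge to fixed points having an eigenvalue of modulus greater than one has measure zero.

The homogeneous map $u\mapsto\Pi(u^{n-1})$ has the positive definite differential $h\mapsto(n-1)\Pi(u^{n-2}h)$. So $D\Phi$ is nonsingular everywhere. At a fixed point $u$, the differential $D\Phi$ is the identity plus the operator of $B$ on $u^\perp$, with $B$ formed at the normalized multiple of $u$. By Theorem 2, it has an eigenvalue greater than one unless $u$ is a delay of $\pm s_\star$. Almost every orbit of $\Phi$ therefore converges to such a delay.

Finally, run Algorithm 1 without normalization. Its components are $\pm e^{a_r(m)}u_r(m)$, where each $u_r(m)$ is an orbit of $\Phi$ and
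$$a_r(m+1)=(n-1)a_r(m)+b_r(m),\qquad b_r(m)=\log\big\|\kappa_r\Pi(u_r(m)^{n-1})\big\|.$$
The numbers $b_r(m)$ are bounded, and the initialization affects them only through $u_r(0)$. Hence
$$\frac{a_r(m)}{(n-1)^m}\longrightarrow a_r(0)+\sum_{l\ge0}\frac{b_r(l)}{(n-1)^{l+1}} .$$
By Fubini's theorem, these $K$ limits are distinct for almost every initialization. After normalization, only the component with the largest limit survives. ∎

## 5. Noise, Initialization, and Gaps in the Band

Take one source and one sensor, with channel response $H_j\ne0$ for $|j|\le N$. Add independent stationary Gaussian noise with spectrum $W_j$. Restrict the equalizer to the passband, and keep condition (1). The numerator of the criterion is unchanged. The output variance becomes proportional to
$$\sum_j\frac{|v_j|^2}{Q_j},\qquad Q_j=\frac{|H_j|^2}{|H_j|^2+W_j}.$$
If $Q_j$ is constant, the previous theorems apply as they stand. In general they do not.

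**Example 1 (Uneven noise).** Let $Q_j=\rho Q_0$ for $j\ne0$, with $0<\rho<1/(n-1)$. At the constant response, the Hessian in a zero-mean direction $h$ is a positive multiple of $(n-1-1/\rho)\int h^2<0$. So this response is a local maximum, with value $Q_0^p$. The global maximum is at least $(\rho Q_0)^pJ(s_\star)$, which tends to infinity with $N$.

The initialization of [12] offers a remedy. It unfolds the fourth-order cumulant tensor of the whitened data into a square matrix. It then folds the dominant singular vector $\xi_1$ into a matrix $X=\operatorname{unvec}(\xi_1)$, and takes the dominant singular vector of $X$. We use $X$ as a metric instead.

Whitened coordinates for the equalizer are $z_j=v_j/\sqrt{Q_j}$. Those available to the receiver differ from them by an orthogonal map, which does not affect the construction.

**Theorem 4 (Removal of the noise).** *In this one-source model, suppose that the fourth-order source cumulant is nonzero. Then the largest singular value of the unfolded tensor is simple, and $\langle z,Xz\rangle$ is a fixed nonzero multiple of $\int s^2$. Hence replacing the output variance by $|\langle z,Xz\rangle|$ turns the criterion into a multiple of $J$, for every noise spectrum. Theorems 1–3 apply to this criterion and to its SEA.*

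**Proof:** Write $s(x)=\langle z,k_x\rangle$, where $k_x$ has components $\sqrt{Q_j}\,e^{-ijx}$. Up to a nonzero factor, the tensor is $\int k_x^{\otimes4}$. Its square unfolding is $EE^*$, where $E\varphi=\int\varphi(x)\,k_x\otimes k_x$. The operator $E^*E$ is convolution with the kernel
$$\langle k_x,k_{x'}\rangle^2=\sum_l\gamma_le^{il(x-x')},\qquad \gamma_l=\sum_jQ_jQ_{j-l},$$
where $Q$ is extended by zero. As $Q$ has finite support, the Cauchy–Schwarz inequality gives $0\le\gamma_l<\gamma_0$ for $l\ne0$. The top eigenvalue is therefore simple, and its eigenfunction is constant. Thus $X$ is proportional to $\int k_x\otimes k_x$, whose quadratic form is $\int s^2$. ∎

Whitening with a fourth-order matrix is a known device in noisy source separation [2]. The resulting equalizer ignores the noise, so it may amplify it.

Without noise, $X$ is a multiple of the identity, and the initialization of [12] selects no direction. By Theorem 3, a random direction will do.

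Our last example shows that the passband cannot be replaced by an arbitrary set of frequencies, even without noise.

**Example 2 (Gaps in the band).** Let $n=4$, and allow the frequencies $0,\pm1,\pm2,\pm7,\pm14,\pm21$. Let $s$ be the normalized maximizer in $\mathcal P_4$. Comparison with the Dirichlet kernel gives $1/\int s^2=J(s)\ge17/5$. If $h\ne0$ uses only the frequencies $\pm7,\pm14,\pm21$, then
$$\int(s^3-s)h=0,\qquad B(g,h)=0\ \ (g\in\mathcal P_4),\qquad B(h,h)=\Big(3\int s^2-1\Big)\int h^2<0 .$$
So $s$ remains stationary, and its Hessian is negative definite transversally to scalings and delays. It is therefore a local maximum. It is not global, because the space contains $g(7x)$ for every $g\in\mathcal P_6$. The maximum of $J$ on $\mathcal P_6$ exceeds $J(s)$ by Lemma 2, since $s$ is not oscillating as an element of $\mathcal P_6$.

## 6. Concluding Remarks

In the noiseless, alias-free circular model, a null-free lowpass band behaves like the sufficient-order case, however narrow the band is. There are exponentially many stationary points, but one class of local maxima per source, and the SEA reaches such a maximum from almost every start.

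Several questions remain. We have assumed exact cumulants, and we have not bounded the number of iterations. The non-oscillating stationary points are shown to be unstable but are not classified. Infinite block length would require a replacement for the degree argument. When $nN\ge R$, the criterion is no longer invariant under fractional delays, and the identity $B(s',\cdot)=0$ behind Lemma 3 is lost. We do not know whether spurious maxima are absent for those wider bands as well.
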